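# The price of a Lipschitz output for sample-based differentiators under unbounded noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A differentiator used in feedback should have an output that varies no faster than necessary. For bounded noise, Aldana-López, Seeber, Haimovich and Gómez-Gutiérrez showed that optimal accuracy is compatible with every output Lipschitz constant $\gamma$ above the Lipschitz constant $L$ of the true derivative. This paper determines how far that property extends. Derivatives of any order are considered, and the noise samples are bounded by independent random variables with an arbitrary common law. For a fixed sampling time $\Delta$, the least steady-state error stays bounded as $\gamma\to L^+$ if and only if the law has bounded support. For every other law, its divergence is found with the exact constant. For first derivatives in independent Gaussian noise of variance $\sigma^2$, the least error is asymptotic to $(10\sigma^2L^3\Delta\ln\frac{L}{\gamma-L})^{1/5}$. For first derivatives, in the worst case over all noises obeying the random bounds, quasi-exactness asymptotically doubles the divergent error.

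## I. Introduction

Controllers and observers often need the derivative of a signal that is only measured with noise. A common assumption is that the derivative has a known Lipschitz constant $L$, while the noise has an unknown bound $N$. Levant's sliding-mode differentiator [1] is then exact without noise and has an error of order $\sqrt{NL}$ with noise.

The best accuracy in this setting is known. Seeber and Haimovich [2] showed that the optimal worst-case error of exact first-order differentiators is $2\sqrt{2NL}$, and recently extended the theory to arbitrary order [3]. Aldana-López et al. [4] appended a first-order sliding-mode filter to the differentiator in [2], which gives the output any prescribed Lipschitz constant $\gamma>L$. Their error bound does not depend on $\gamma$, so a smoother output costs only a longer transient.

Gaussian and heavy-tailed noises lie outside this theory. Filtering differentiators [5] can reject unbounded noise with small local averages. We are not aware, however, of any lower bound for random noise that involves the Lipschitz constant of the output.

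This paper shows that bounded noise is exactly what allows $\gamma$ to approach $L$ at a bounded cost in accuracy. The constant $N$ is replaced by independent and identically distributed (i.i.d.) bounds, one for each sample. For every unbounded law and every differentiation order, we obtain the asymptotics of the least steady-state error as $\gamma\to L^+$, and its trade-off against the noise-free error. For symmetric log-concave laws, the least error has the same asymptotics when the noise itself is i.i.d.

Over this noise class, the differentiator in [4] misses the optimal rate for Gaussian, Laplace and Pareto bounds. We extend it, without using the noise law and without changing it on the inputs for which it was designed. The extension comes asymptotically within any factor $1+\varepsilon$ of the best quasi-exact differentiator. Our designs use the entire past and have large constants. They serve to prove that the lower bounds are sharp and are not meant for implementation.

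Several ideas come from statistics. The quantity that governs the error is analogous to the optimal delay in detecting a growing change in the mean [6], [7], with $\gamma/L-1$ in place of the false alarm rate. Those works treat stopping rules, whereas a differentiator has to track every admissible signal at all times. The i.i.d. lower bound uses many disjoint perturbations, as in uniform-norm estimation [8]. The design intersects intervals over noise scales, following [9], [10]; interval constructions for bounded noise appear in [3]. The filter is analyzed like a queue [11].

Section II states the problem and recalls the differentiator in [4]. Section III gives the lower bounds and Section IV the matching design. Section V contains examples, and Section VI concludes. The proofs are in the Appendix.

**Notation:** $\mathbb N=\{1,2,\dots\}$ and $\mathbb N_0=\mathbb N\cup\{0\}$. We write $x_+=\max\{x,0\}$, and $\operatorname{sat}_a(x)$ for the point of $[-a,a]$ nearest to $x$. Probability and expectation are $\mathbb P$ and $\mathbb E$. The symbols $\sim$ and $o(1)$ refer to $\gamma\to L^+$, with $L$, the sampling time, the order and the noise law fixed.

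## II. Preliminaries

### A. Performance measures for differentiators

Fix $d\in\mathbb N$ and $L,\Delta>0$. Let $\mathcal F_L$ contain the functions $f:[0,\infty)\to\mathbb R$ whose derivative $f^{(d)}$ exists and is $L$-Lipschitz. Let $\mathcal F_L^R$ contain those that also satisfy $|f^{(l)}(0)|\le R$ for $0\le l\le d$. The measurements are $u_k=f(k\Delta)+\eta_k$, $k\in\mathbb N_0$. A *differentiator* estimates $f^{(d)}(k\Delta)$ by a Borel function $y_k$ of $u_0,\dots,u_k$.

**Definition 1 (Lipschitz output).** A differentiator has $\gamma$-Lipschitz output if there is $k_0\in\mathbb N_0$ such that $|y_k-y_{k-1}|\le\gamma\Delta$ for all inputs and all $k>k_0$.

Throughout, $\gamma=(1+\delta)L$ with $\delta\in(0,1]$.

**Definition 2 (Noise class).** Let $G(x)=\mathbb P(N_0\ge x)$ be the tail of a finite nonnegative random variable $N_0$. The class $\mathcal E_G$ contains all random sequences $\eta$ such that $|\eta_k|\le N_k$ for all $k$, for some i.i.d. variables $N_k$ with tail $G$. The law is *unbounded* if $G(x)>0$ for all $x$, and *bounded* otherwise.

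A constant $N_k=N$ gives the model of [2], [4]. As in that model, the noise is arbitrary subject to its bounds. In particular, it may depend on the whole sequence $(N_k)$.

**Definition 3 (Steady-state error).** Fix $p\in[1,\infty)$. The steady-state error of a differentiator is
$$
M_G=\sup_{R\ge0}\ \limsup_{k\to\infty}\ \sup_{f\in\mathcal F_L^R,\ \eta\in\mathcal E_G}\big(\mathbb E|y_k-f^{(d)}(k\Delta)|^p\big)^{1/p}.
$$
The same quantity is denoted by $M_0$ when only $\eta=0$ is allowed. It is denoted by $M_G^{\rm iid}$ when the $\eta_k$ are i.i.d. and symmetric, with $|\eta_k|$ having tail $G$.

Both $M_0$ and $M_G^{\rm iid}$ are at most $M_G$. For $d=1$, a differentiator is *quasi-exact* [2] if its noise-free error is at most $L\Delta/2$ after a time that depends only on $R$.

### B. Optimal differentiation under bounded noise

For $d=1$, the sample-based differentiator in [4] is the filter
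$$
y_k=y_{k-1}+\operatorname{sat}_{\gamma\Delta}(w_k-y_{k-1}),\qquad k>k_0. \tag{1}
$$
It starts from $y_0=0$ if $k_0=0$. Otherwise $y_k=0$ for $k<k_0$ and $y_{k_0}=w_{k_0}$. Its input $w_k$ is the difference quotient
$$
y_{\mathrm s,k}=\frac{u_k-u_{k-\ell_k}}{\ell_k\Delta},\qquad 1\le\ell_k\le\min\{k,\bar k\}, \tag{2}
$$
where $\bar k\ge2$ is a window length and the lag $\ell_k$ is adapted to the data. Let $\bar N=L\Delta^2(\bar k-1)^2/2$. For a constant bound $N<\bar N$, [4, Theorem 2] gives an error of at most $2\sqrt{2NL}+L\Delta/2$ after a finite time, uniformly on $\mathcal F_L^R$, for every $\gamma>L$. In particular, the differentiator is quasi-exact.

With random bounds, its accuracy does depend on $\gamma$, however the lag is adapted.

**Proposition 1.** Let $d=1$, and let $x\ge0$ satisfy $G(x)\ge6\delta$. For every $k_0$, every $\bar k\le\infty$ and every causal rule for $\ell_k$, the filter (1) with input (2) satisfies
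$$
M_G\ge\min\Big\{\sqrt{2Lx},\ \frac{L\Delta}{8\delta}\Big\}-4L\Delta .
$$

### C. Problem statement

Among all differentiators with $\gamma$-Lipschitz output, and as $\gamma\to L^+$, we determine:

i) the laws for which $M_G$ can be kept bounded;

ii) the least $M_G$ for all other laws;

iii) the least $M_G$ when a small noise-free error, or quasi-exactness, is also required.

## III. Lower bounds

Define
$$
\phi(x)=\frac{2x_+^{d+1}}{(d+1)!},\qquad G_j=G\big(L\Delta^{d+1}\phi(j)\big),\qquad \pi_n=\prod_{j=1}^nG_j,
$$
with $\pi_0=1$, and set
$$
m=\max\{n\in\mathbb N_0:\pi_n\ge\delta\},\qquad \Lambda=mL\Delta . \tag{3}
$$
The number $m$ is finite because $G_j\to0$. As $\delta\to0$, it tends to infinity for an unbounded law and stays bounded for a bounded law.

To interpret (3), suppose that $f^{(d+1)}=L$. With probability $\pi_n$, the bounds allow the noise to imitate a switch to $f^{(d+1)}=-L$ during $n$ given consecutive samples. An output that follows the imitation falls behind by $2nL\Delta$, and it can regain only $\delta L\Delta$ per sample. For $n<m$, the next opportunity typically arises before it has recovered.

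**Theorem 1.** Let the law be unbounded and let $\varepsilon>0$. There is $\delta_0>0$ such that, for $\delta\le\delta_0$, every differentiator with $\gamma$-Lipschitz output has the following properties:

a) $M_0+M_G\ge(2-\varepsilon)\Lambda$, and hence $M_G\ge(1-\varepsilon)\Lambda$;

b) $M_G^{\rm iid}\ge(1-\varepsilon)\Lambda$, provided that the symmetric i.i.d. noise has a log-concave density.

## IV. Sample-based design

The filter (1) is kept, and its input is replaced. The new input is one end of an interval of plausible derivative values.

### A. Interval estimate

Let $q,r_0\in\mathbb N$ be parameters, with $q\ge100(2d+1)$. A pair $(g,r)\in\mathcal F_L\times\mathbb N$ *fits at time* $k$ if $r_0\le r\le k/q^3$ and
$$
\#\big\{j:\ k-\ell<j\le k,\ \ |u_j-g(j\Delta)|>L\Delta^{d+1}\phi(r)\big\}\le r+\frac{\ell}{q} \tag{4}
$$
for all $\ell=1,\dots,k+1$. If no pair fits, set $w_k=0$. Otherwise, let $\rho_k$ be the least $r$ in a fitting pair, and define
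$$
\underline w_k=\sup\big(g^{(d)}(k\Delta)-qrL\Delta\big),\qquad
\overline w_k=\inf\big(g^{(d)}(k\Delta)+qrL\Delta\big),
$$
over all fitting pairs. By Lemma 2 in the Appendix, these are finite and $\underline w_k\le\overline w_k$. Set
$$
w_k=\begin{cases}\overline w_k&\text{if some fitting pair $(g,\rho_k)$ has } g^{(d)}(k\Delta)>g^{(d)}\big((k-q^3\rho_k)\Delta\big),\\ \underline w_k&\text{otherwise.}\end{cases} \tag{5}
$$

While the derivative rises at almost the full rate, the filter removes a lead quickly and a lag slowly. Rule (5) therefore errs in the direction in which the derivative is moving. The parameter $r_0$ sets the size of this lead.

### B. Differentiator with Lipschitz output

**Theorem 2.** There is a constant $c\ge100(2d+1)$, depending only on $d$, for which the following holds. Let $q\ge c$, $r_0\in\mathbb N$ and $\delta\in(0,1]$. Let $G$ be arbitrary, and let $r_*=\min\{r\in\mathbb N:G_r\le e^{-4q}\}$. Then the differentiator (1), (5) with $k_0=0$ satisfies $M_0\le qr_0L\Delta$ and
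$$
M_G\le L\Delta\Big[\Big(2+\frac cq\Big)\max\{m+1,\ qr_0,\ qr_*\}-qr_0+C\Big], \tag{6}
$$
where $C$ depends only on $d$, $q$ and $p$.

For first derivatives, this bound can be combined with the guarantees of [4].

**Theorem 3.** Let $d=1$, $q\ge c$, $r_0=1$ and $2\le\bar k<\infty$. Suppose that $k_0=0$ or $\mathbb EN_0^p<\infty$. Feed the filter (1) with the estimate $y_{\mathrm s,k}$ of [4] if $k\le k_0$, or if some $g\in\mathcal F_L$ satisfies $|u_j-g(j\Delta)|\le\bar N$ for all $j\le k$. Feed it with (5) otherwise. This differentiator does not depend on $G$, and:

a) its output equals that of [4] whenever the noise is bounded by $\bar N$, so that it is quasi-exact;

b) for every unbounded law satisfying the above hypothesis, $M_G\le(2+c/q+o(1))\Lambda$.

Together with Theorem 1, these results solve the problem in Section II-C.

**Corollary 1.** With infima taken over differentiators with $\gamma$-Lipschitz output, $\inf M_G$ stays bounded as $\gamma\to L^+$ if and only if the law is bounded. For every unbounded law:

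a) $\inf M_G\sim\Lambda$;

b) $\inf M_G^{\rm iid}\sim\Lambda$, if the symmetric i.i.d. noise has a log-concave density;

c) $\inf\{M_G:M_0\le\theta\Lambda\}\sim(2-\theta)\Lambda$ for each $\theta\in(0,1]$;

d) for $d=1$, the infimum of $M_G$ over quasi-exact differentiators is $\sim2\Lambda$.

**Remark 1.** Items c) and d) and Proposition 1 concern the whole class $\mathcal E_G$. Their lower bounds use dependent noise and are not claimed for i.i.d. noise. The corollary needs no moment assumption.

## V. Examples

Let $\lambda=\ln(1/\delta)$. By (3), $m$ is the largest $n$ with $\sum_{j\le n}\ln(1/G_j)\le\lambda$. For Gaussian noise of variance $\sigma^2$, the ratio of $\ln(1/G(x))$ to $x^2/(2\sigma^2)$ tends to one as $x\to\infty$. Hence
$$
\Lambda\sim\Big(\frac{(2d+3)\,((d+1)!)^2}{2}\,\sigma^2L^{2d+1}\Delta\,\lambda\Big)^{1/(2d+3)} .
$$

For $d=1$, the following table compares the optimal error with the lower bound of Proposition 1, evaluated at $G(x)=6\delta$. All entries are asymptotic equivalents.

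| Law | Optimal error $\Lambda$ | Lower bound for the differentiator in [4] |
|---|---|---|
| Gaussian, variance $\sigma^2$ | $(10\sigma^2L^3\Delta\lambda)^{1/5}$ | $(8\sigma^2L^2\lambda)^{1/4}$ |
| Laplace, $G(x)=e^{-x/\sigma}$ | $(3\sigma L^2\Delta\lambda)^{1/3}$ | $(2\sigma L\lambda)^{1/2}$ |
| Pareto, $G(x)=\min\{1,(\sigma/x)^\alpha\}$, $\alpha>\frac12$ | $L\Delta\lambda/(2\alpha\ln\lambda)$ | $\sqrt{2\sigma L}\,(6\delta)^{-1/(2\alpha)}$ |

In each case, the extension in Theorem 3 improves on [4] by a factor that tends to infinity. For Pareto bounds, it reduces a polynomial divergence in $1/\delta$ to one that is slower than logarithmic.

## VI. Conclusions

Under i.i.d. noise bounds, the Lipschitz constant of a differentiator's output can approach that of the true derivative at a bounded cost in accuracy only when the law is bounded. For every other law, the cost is asymptotically given by (3), and quasi-exactness doubles it for first derivatives. The filter of [4] suffices to approach both limits once its input is redesigned. Whether a design of practical complexity can do the same remains open.

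## Appendix

Rescale time by $\Delta$ and amplitudes by $L\Delta^{d+1}$, so that $L=\Delta=1$ and $\gamma=1+\delta$. Put $\kappa=2d+1$, so that $q\ge100\kappa$. We often use $\phi(x)+\phi(x')\le\phi(x+x')$ for $x,x'\ge0$.

The designs are Borel measurable. Indeed, by the Arzelà–Ascoli theorem, the vectors $(g(j),g^{(d)}(j))_{j\le k}$ with $g\in\mathcal F_1$ form a $\sigma$-compact set. Each existence condition in Section IV therefore describes a finite union of projections of $\sigma$-compact sets.

### A. Auxiliary lemmata

**Lemma 1.** Let $h\in\mathcal F_2$ and $s\in\mathbb N$. Let $I\subset[0,\infty)$ be a closed interval of length $\kappa s$ that contains fewer than $s$ integers at which $|h|>A$. Then $I$ contains $d+1$ integers, pairwise at least $s$ apart, at which $|h|\le A$. It also contains a point $\xi$ with $|h^{(d)}(\xi)|\le(d+1)!\,A/s^d$. If $A=\phi(s)$, then $|h^{(d)}|\le3\kappa s$ on $I$.

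*Proof.* Split $I$ into $\kappa$ half-open pieces of length $s$. Each contains an integer with $|h|\le A$; take one from every odd-numbered piece. The divided difference of $h$ at these $d+1$ points has magnitude at most $(d+1)A/s^d$, and it equals $h^{(d)}(\xi)/d!$ for some $\xi\in I$. For $A=\phi(s)$, this gives $|h^{(d)}(\xi)|\le2s$. Hence $|h^{(d)}|\le2s+2\kappa s\le3\kappa s$ on $I$. ∎

**Lemma 2.** If $(g_1,r_1)$ and $(g_2,r_2)$ fit at time $k$, then $|g_1^{(d)}(k)-g_2^{(d)}(k)|\le6\kappa(r_1+r_2)$. Consequently, every fitting pair satisfies
$$
g^{(d)}(k)-qr\le\underline w_k\le\overline w_k\le g^{(d)}(k)+qr. \tag{7}
$$

*Proof.* Put $h=g_1-g_2$, $s=2(r_1+r_2)$ and $I=[k-\kappa s,k]$. Note that $\kappa s\le4\kappa k/q^3\le k$. By (4), at most $s/2+2(\kappa s+1)/q<s$ integers of $I$ have $|h|>\phi(s)$. Lemma 1 gives the first claim. Since $q\ge6\kappa$, that claim implies $\underline w_k\le\overline w_k$. The outer inequalities in (7) hold by definition. ∎

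Let $\nu_k$ be the least $r\in\mathbb N$ such that, for each $\ell\le k+1$, at most $r+\ell/q$ of the variables $N_{k-\ell+1},\dots,N_k$ exceed $\phi(r)$. For the true signal $f$, the pair $(f,r)$ then fits at time $k$ whenever $\max\{r_0,\nu_k\}\le r\le k/q^3$. Put
$$
n_1=\max\{m+1,\ qr_0,\ qr_*\}.
$$

**Lemma 3.** For integers $r\ge r_*$, one has $\mathbb P(\nu_k>r)\le G_r^{\,r}\le e^{-4qr}$. For integers $n\ge n_1$ and $r\ge2n$,
$$
\mathbb P(q\nu_k>n)\le e^{-n},\qquad \mathbb P(\nu_k>r)\le\delta e^{-r}. \tag{8}
$$

*Proof.* A union bound over $\ell$ and over subsets of the last $\ell$ indices gives
$$
\mathbb P(\nu_k>r)\le\sum_{\ell\ge1}2^\ell G_r^{\,r+\ell/q}\le G_r^{\,r},
$$
because $2G_r^{1/q}\le1/2$. Taking $r=\lfloor n/q\rfloor\ge\max\{r_*,n/(2q)\}$ gives the first part of (8). For $r\ge2n$, one has $G_r^{\,n}\le\pi_n<\delta$ and $G_r^{\,r-n}\le e^{-r}$, which gives the second. ∎

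For $f\in\mathcal F_1$ and integers $0\le V\le i$, define
$$
D_i(V)=V-f^{(d)}(i)+f^{(d)}(i-V)=\int_{i-V}^i\big(1-f^{(d+1)}(t)\big)\,dt .
$$
The integrand is nonnegative. Let $V_i$ be the largest $V\le i$ with $V^dD_i(V)\le1$. It measures how long $f^{(d)}$ has been rising at almost the full rate.

**Lemma 4.** There is $c\ge100\kappa$, depending only on $d$, with the following property. Let $q\ge c$, let $n\ge n_1$ be an integer, and put $b_n=(2+c/q)n-qr_0$. If $V_i\ge2q^3n$, then
$$
\mathbb P\big(f^{(d)}(i)-w_i>b_n\big)\le2\delta e^{-n}+e^{-V_i}.
$$

*Proof.* Write $V=V_i$. By (8), $\nu_i\le2n$ except with probability at most $\delta e^{-n}$. Assume this, so that $(f,2n)$ fits at time $i$ and $\rho_i\le2n$.

*Step 1: $w_i\ge\overline w_i-2n/q$.* If $\rho_i\le n/q^2$, this follows from (7). Otherwise $W=q^3\rho_i$ satisfies $qn<W\le V$. Take any fitting pair $(g,\rho_i)$, and put $h=f-g$ and $s=8W/q>8n$. At most $4n+2(W+1)/q<s$ integers of $[i-W,i]$ have $|h|>\phi(s)$, and $\kappa s\le W$. Lemma 1, applied at both ends of this interval, bounds $|h^{(d)}(i)|$ and $|h^{(d)}(i-W)|$ by $24\kappa W/q$. Since $D_i(W)\le1$,
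$$
g^{(d)}(i)-g^{(d)}(i-W)\ge W-1-48\kappa W/q>0 .
$$
Thus (5) selects $w_i=\overline w_i$.

*Step 2: a large error comes from a pair with small $r$.* Let $n'\in[n,2n]$ be an integer, to be fixed in Step 4, and suppose that
$$
f^{(d)}(i)-w_i>2n'+2n/q-qr_0. \tag{9}
$$
By Step 1, there is a fitting pair $(g,r)$ such that $h=f-g$ satisfies $h^{(d)}(i)>2n'+q(r-r_0)$. In particular, $h^{(d)}(i)>2n'$. Since $qr_0\le n$, Lemma 2 also gives $qr<h^{(d)}(i)\le6\kappa(r+2n)$. Therefore
$$
r\le a:=\lceil13\kappa n/q\rceil\le14\kappa n/q\le n .
$$
Note that $a\ge r_*$.

*Step 3: $h$ almost dominates a shift of $\phi$.* Now put $s=\lfloor V/(4\kappa)\rfloor\ge V/(5\kappa)$. The probability that at least $s/2$ of the variables $N_{i-V},\dots,N_i$ exceed $\phi(a)$ is at most $2^{V+1}e^{-2qs}\le e^{-V}$. Exclude this event. By (4), the number of integers $j\in[i-V,i]$ with $|u_j-g(j)|>\phi(a)$ is at most $a+(V+1)/q\le3V/q<s/2$. Hence fewer than $s$ integers of $[i-V,i]$ have $|h|>2\phi(a)$.

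Below, $c_1,c_2,c_3$ depend only on $d$. Lemma 1 gives $\xi\in[i-V,i-V+\kappa s]$ with $|h^{(d)}(\xi)|\le2(d+1)!\,\phi(a)/s^d$. Since $g^{(d+1)}\le1$ almost everywhere and $D_i(V)\le V^{-d}$,
$$
h^{(d)}(t)\ge h^{(d)}(\xi)-D_i(V)\ge-c_1\phi(a)V^{-d}\qquad\text{for }t\in[\xi,i].
$$
Put $t_*=i-n'$. From $h^{(d)}(i)>2n'$ and $h\in\mathcal F_2$, we also get $h^{(d)}(t)\ge2(t-t_*)$ for $t\le i$. Because $\phi^{(d)}(x)=2x_+$, the function $F(t)=h(t)-\phi(t-t_*)$ satisfies $F^{(d)}\ge-c_1\phi(a)V^{-d}$ on $[\xi,i]$.

The interval $[i-V+\kappa s,\,i-V+2\kappa s]$ lies between $\xi$ and $t_*$. By Lemma 1, it contains points $\tau_1,\dots,\tau_d$, pairwise at least $s$ apart, at which $|F|=|h|\le2\phi(a)$. Let $P$ be the polynomial of degree less than $d$ that interpolates $F$ at these points. Lagrange's formula gives $|P|\le2d(5\kappa)^{d-1}\phi(a)$ on $[i-V,i]$. For $t\in[t_*,i]$, the remainder formula gives some $\xi'\in[\xi,i]$ with
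$$
F(t)-P(t)=\frac{F^{(d)}(\xi')}{d!}\prod_{l=1}^d(t-\tau_l)\ge-c_1\phi(a),
$$
since the product lies in $[0,V^d]$. Consequently,
$$
h(t_*+j)\ge\phi(j)-c_2\phi(a),\qquad j=1,\dots,n'.
$$

*Step 4: this is unlikely.* Choose $c_3\in\mathbb N$ with $c_3^{d+1}\ge c_2+1$. Set
$$
n'=n+(c_3+3)a,\qquad c=28\kappa(c_3+3)+2 .
$$
For $q\ge c$, one has $n'\le2n$, and the right side of (9) is at most $b_n$.

By (4), all but at most $r+n'/q\le2a$ of the last $n'$ residuals of $g$ are bounded by $\phi(a)$. At each remaining index $t_*+j$ with $j>c_3a$, the identity $\eta=(u-g)-h$ gives
$$
N_{t_*+j}\ge\phi(j)-(c_2+1)\phi(a)\ge\phi(j)-\phi(c_3a)\ge\phi(j-c_3a).
$$
There are at least $n'-c_3a-2a=n+a$ such indices, and the bound at the $l$-th of them is at least $\phi(l)$. By a union bound over subsets of the last $n'$ indices, this has probability at most
$$
2^{n'}\pi_{n+a}\le4^n\delta e^{-4qa}\le\delta e^{-n}.
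$$
Adding the probabilities of the two excluded events proves the lemma. ∎

Step 1 gives a strict inequality for *every* fitting pair $(g,\rho_i)$. The asymmetry of rule (5) is therefore immaterial, and Lemma 4 also holds for $w_i-f^{(d)}(i)$, with $V_i$ computed from $-f$.

### B. Proofs of all results

For the lower bounds, it suffices to take $p=1$.

**Proof of Proposition 1.** Let $f(t)=t^2/2$ and $B=\lfloor1/(2\delta)\rfloor\ge1/(4\delta)$. Divide the times after $k_0$ into periods of $2B$ samples. In the second half of each period, place an outlier $\eta_k=-x$ at the first $k$ with $N_k\ge x$, if there is one. Set $\eta_k=0$ elsewhere. Independently of the earlier periods, each period contains an outlier with probability at least $1-e^{-3/2}>3/4$.

Let $k$ be an outlier time. If $k-\ell_k$ is also one, then $\ell_k>B$ and $k-w_k=\ell_k/2>B/2$. If not, then $k-w_k=\ell_k/2+x/\ell_k\ge\sqrt{2x}$. In both cases,
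$$
k-w_k\ge a:=\min\{\sqrt{2x},B/2\}.
$$

Put $Y_k=(a-k+y_k)_+$. It increases by at most $\delta$ per step. At an outlier, $y_k\le\max\{y_{k-1}-\gamma,w_k\}$ gives $Y_k\le(Y_{k-1}-2)_+$. Its values $Y$ and $Y'$ before and after a period thus satisfy $Y'\le Y+1$. They satisfy $Y'\le\max\{Y-1,1\}$ if the period contains an outlier. Hence
$$
\mathbb E\,2^{Y'}\le\tfrac34\big(\tfrac12\mathbb E\,2^Y+2\big)+\tfrac12\mathbb E\,2^Y=\tfrac78\mathbb E\,2^Y+\tfrac32 .
$$
Along the ends of the periods, $\limsup\mathbb E\,2^Y\le12$, so $\limsup\mathbb EY<4$ by Jensen's inequality. The claim follows from $|y_k-k|\ge a-Y_k$. ∎

**Proof of Theorem 1.** Fix $\mu\in(0,1)$ and put $J=\lfloor\mu/\delta\rfloor$. As $\delta\to0$, one has $m\to\infty$ and
$$
J\pi_{m-1}\ge J\delta/G_m\to\infty. \tag{10}
$$
For a block length $n$, chosen below, and an integer $K\ge k_0$, let $t_j=K+jn$. Block $j$ consists of the times $t_{j-1}+1,\dots,t_j$. The signals
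$$
f_0(t)=\frac{t^{d+1}}{(d+1)!},\qquad f_j(t)=f_0(t)-\phi(t-t_{j-1}),\quad j=1,\dots,J,
$$
belong to $\mathcal F_1^0$, with $f_0^{(d)}(t)=t$ and $f_j^{(d)}(t_j)=t_j-2n$.

Let $Z_j=\min\{(t_j-y_{t_j})_+,2n\}$. For every input, $k-y_k$ decreases by at most $\delta$ per step after $k_0$. Thus $Z_J\ge Z_j-\mu n$, and for $j=1,\dots,J$,
$$
|y_{t_J}-f_0^{(d)}(t_J)|\ \ge\ Z_J\ \ge\ (2-\mu)n-|y_{t_j}-f_j^{(d)}(t_j)|. \tag{11}
$$

For item a), take $n=m-1$ and the signal $f_0$. Call block $j$ *open* if $N_{t_{j-1}+l}\ge\phi(l)$ for $l=1,\dots,n$. Some block is open with probability at least $1-e^{-J\pi_{m-1}}$. On the first open block $j$, set $\eta_{t_{j-1}+l}=-\phi(l)$, and set $\eta=0$ elsewhere. Up to time $t_j$, the input then consists of the noise-free samples of $f_j$. Taking expectations in (11) and letting $K\to\infty$ gives
$$
M_G+M_0\ge\big(1-e^{-J\pi_{m-1}}\big)(2-\mu)(m-1).
$$
By (10), a small enough $\mu$ proves the claim.

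For item b), let $\psi$ be the density. It is even, positive and maximal at zero, and it has a finite first moment. Log-concavity gives $\psi(0)\psi(x+z)\le\psi(x)\psi(z)$ for $x,z\ge0$. Integration over $z\ge0$ yields
$$
\psi(x)\ge\psi(0)\,G(|x|). \tag{12}
$$
Take $s=\lceil\mu m\rceil$ and $n=m-1-s$. Let $Q_0$ be the law of the samples of $f_0$ in i.i.d. noise. Let $Q_j$ be obtained from it by replacing $f_0$ with $f_j$ in block $j$ only. Up to time $t_j$, the law $Q_j$ is that of the noisy samples of $f_j$. Write $\mathbb E_j$ for expectation under $Q_j$.

Put $x_l=u_{t_{j-1}+l}-f_j(t_{j-1}+l)$, and let $A_j$ be the event that $|x_l|\le\phi(s)$ for $l=1,\dots,n$. Then $Q_j(A_j^c)\le nG_s=o(1)$ by Markov's inequality. On $A_j$, one has $|x_l-\phi(l)|\le\phi(s+l)$. So, by (12),
$$
H_j:=\mathbf 1_{A_j}\frac{dQ_j}{dQ_0}=\mathbf 1_{A_j}\prod_{l=1}^n\frac{\psi(x_l)}{\psi(x_l-\phi(l))}\le\prod_{l=1}^n\frac1{G_{s+l}}\le\frac1{\pi_{m-1}} .
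$$
Under $Q_0$, the $H_j$ are independent, with means at most one and variances at most $1/\pi_{m-1}$. By (10), their average $\bar H$ satisfies $\mathbb E_0(\bar H-1)_+\le(J\pi_{m-1})^{-1/2}=o(1)$. Since $0\le Z_J\le2n$,
$$
\frac1J\sum_{j=1}^J\mathbb E_jZ_J\le\mathbb E_0[\bar HZ_J]+2n^2G_s\le\mathbb E_0Z_J+o(1)\,n,
$$
uniformly in $K$ and in the differentiator. Inserting (11) and letting $K\to\infty$ gives $2M_G^{\rm iid}\ge(2-\mu-o(1))n$. Since $n\sim(1-\mu)m$, a small enough $\mu$ proves the claim. ∎

**Proof of Theorem 2.** Let $c$ be as in Lemma 4. Fix $R$, $f\in\mathcal F_1^R$, $\eta\in\mathcal E_G$ and a large $k$. Put
$$
X_i=f^{(d)}(i)-y_i,\qquad \zeta_i=f^{(d)}(i)-w_i,\qquad S_i=\delta(k-i)+D_k(k-i).
$$
The filter satisfies $y_i\ge\min\{y_{i-1}+\gamma,w_i\}$. Iterating from $i_0=\lceil\sqrt k\rceil$ gives
$$
X_k\le\max\Big\{X_{i_0}-S_{i_0},\ \max_{i_0<i\le k}(\zeta_i-S_i)\Big\}. \tag{13}
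$$
Since $|X_i|\le R+3i$, the first term is negative for large $k$, uniformly in $f$ and $\eta$. A symmetric bound holds for $-X_k$. Without noise, (7) gives $|\zeta_i|\le qr_0$ for $i\ge q^3r_0$. Hence $M_0\le qr_0$.

With noise, let $\Omega_k$ be the event that $\max\{r_0,\nu_i\}\le i/q^3$ for all $i_0<i\le k$. By Lemma 3, $\mathbb P(\Omega_k^c)\le k\exp(-\lfloor\sqrt k/q^3\rfloor)$ for large $k$. The contribution of $\Omega_k^c$ to $\mathbb E|X_k|^p$ therefore tends to zero uniformly.

Fix an integer $n\ge n_1$, and note that $b_n\ge n\ge qr_0$. If $X_k>b_n$, then (13) gives an index $i\in(i_0,k]$ with
$$
\zeta_i>b_n+S_i. \tag{14}
$$
On $\Omega_k$, (7) gives $|\zeta_i|\le q\max\{r_0,\nu_i\}$, so that (14) implies $q\nu_i>n+S_i$. We sum the probabilities of (14) on $\Omega_k$ over three groups of indices.

*Group 1: $S_i\ge2qn$.* Here (14) implies $\nu_i>r$ with $r=\lfloor S_i/q\rfloor\ge2n$. Since $S_{i-1}-S_i\ge\delta$, each value of $r$ occurs for at most $2q/\delta$ indices. By (8), the sum is at most $2q\sum_{r\ge2n}e^{-r}$.

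The remaining indices form an interval $[i_1,k]$ with at most $3qn/\delta$ elements, and $D_k(k-i_1)\le2qn$. Let $V\in\mathbb N$. If $i\ge i_1+V$ and $V_i<V$, then $D_i(V)>V^{-d}$. On the other hand,
$$
\sum_{i=i_1+V}^kD_i(V)\le VD_k(k-i_1)\le2qnV .
$$
Consequently,
$$
\#\{i\in[i_1,k]:V_i<V\}\le V+2qnV^{d+1}\le3qnV^{d+1}. \tag{15}
$$
This count does not depend on $\delta$.

*Group 2: $i\ge i_1$ and $V_i<2q^3n$.* By (8) and (15), the sum is at most $3qn(2q^3n)^{d+1}e^{-n}$.

*Group 3: $i\ge i_1$ and $V_i\ge2q^3n$.* By Lemma 4 and (15), the sum is at most
$$
\frac{3qn}{\delta}\cdot2\delta e^{-n}+\sum_{V\ge2q^3n}3qn(V+1)^{d+1}e^{-V}.
$$

The same argument applies to $-X_k$. Hence there is $C_0$, depending only on $d$ and $q$, such that
$$
\mathbb P\big(\Omega_k\cap\{|X_k|>b_n\}\big)\le C_0e^{-n/2}\qquad\text{for all }n\ge n_1 .
$$
Since $b_n\le b_{n_1}+3(n-n_1)$, the $L^p$ norm of $\mathbf 1_{\Omega_k}(|X_k|-b_{n_1})_+$ is bounded by a constant $C$ that depends only on $d$, $q$ and $p$. Thus $M_G\le b_{n_1}+C$, which is (6). ∎

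**Proof of Theorem 3.** Item a) follows by taking $g=f$ in the switching condition.

For item b), let $i>\max\{k_0,q^3\bar k\}$ be a time at which $y_{\mathrm s,i}$ is used, and let $g$ be as in the switching condition. Since $\bar N\le\bar k^2=\phi(\bar k)$, the pair $(g,\bar k)$ fits. By (7), the value $w_i$ from (5) satisfies $|w_i-\dot g(i)|\le q\bar k$. By (2),
$$
|y_{\mathrm s,i}-\dot g(i)|\le2\bar N+\bar k/2\le\bar k^2 .
$$
For large $k$, the switching thus changes each $\zeta_i$ in (13) by at most $(q+\bar k)\bar k$. If $k_0=0$, the proof of Theorem 2 gives (6) with $C$ increased by this amount.

If $k_0>0$, replace the bound $|X_i|\le R+3i$ by $|X_i|\le U+3i$ for $i\ge k_0$, where $U=k_0+2\max_{j\le k_0}N_j$ has a finite $p$-th moment. Both $(U+3i_0-\delta(k-i_0))_+$ and $(U+3k)\mathbf 1_{\Omega_k^c}$ tend to zero in $L^p$, so the same bound follows. Finally, $m\to\infty$ as $\delta\to0$, while $q$, $r_*$ and $\bar k$ stay fixed. ∎

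**Proof of Corollary 1.** For a bounded law, $m$ is bounded, and so is (6) with $r_0=1$ and $q$ fixed. For an unbounded law, $\Lambda\to\infty$, and all lower bounds follow from Theorem 1.

For the upper bound in c), use Theorem 2 with $r_0=\lfloor\theta m/q\rfloor$, which is positive for small $\delta$. Then $M_0\le\theta\Lambda$ and $M_G\le(2-\theta+c/q+o(1))\Lambda$, where $q$ is arbitrarily large. The case $\theta=1$ gives a), and it gives b) because $M_G^{\rm iid}\le M_G$. Item d) follows in the same way from Theorem 3 with $k_0=0$. ∎

## References

[1] A. Levant, "Robust exact differentiation via sliding mode technique," *Automatica*, vol. 34, no. 3, pp. 379–384, 1998.

[2] R. Seeber and H. Haimovich, "Optimal robust exact differentiation via linear adaptive techniques," *Automatica*, vol. 148, 2023. arXiv:2111.12638.

[3] R. Seeber and H. Haimovich, "Deterministically optimal robust exact differentiators of arbitrary order," arXiv:2609.15564, 2026.

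[4] R. Aldana-López, R. Seeber, H. Haimovich, and D. Gómez-Gutiérrez, "Optimal robust exact first-order differentiators with Lipschitz-continuous output," *IEEE Trans. Autom. Control*, 2025, doi:10.1109/TAC.2025.3555481. arXiv:2404.05863.

[5] A. Levant and M. Livne, "Robust exact filtering differentiators," *Eur. J. Control*, 2020, doi:10.1016/j.ejcon.2019.08.006.

[6] B. Yakir, A. M. Krieger, and M. Pollak, "Detecting a change in regression: First-order optimality," *Ann. Statist.*, vol. 27, no. 6, pp. 1896–1913, 1999.

[7] Y. Liang, A. G. Tartakovsky, and V. V. Veeravalli, "Quickest change detection with non-stationary post-change observations," arXiv:2110.01581, 2021.

[8] A. P. Korostelev, "An asymptotically minimax regression estimator in the uniform norm up to exact constant," *Theory Probab. Appl.*, vol. 38, no. 4, 1993.

[9] O. V. Lepski, "On a problem of adaptive estimation in Gaussian white noise," *Theory Probab. Appl.*, vol. 35, no. 3, 1990.

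[10] A. Goldenshluger and A. Nemirovski, "On spatially adaptive estimation of nonparametric regression," *Math. Methods Statist.*, vol. 6, no. 2, 1997.

[11] D. V. Lindley, "The theory of queues with a single server," *Proc. Cambridge Philos. Soc.*, vol. 48, no. 2, pp. 277–289, 1952.
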